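\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}

\title{Uniformly Consistent Semi-nonparametric Demand Estimation\\ with Two Consumers per Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

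\begin{document}
\maketitle

\begin{abstract}
\citet{G26} proves uniform consistency in a semi-nonparametric logit demand model with endogenous prices when the sample in every market grows without bound. This paper shows that two consumers per market are enough. Consumers may sort on the unobserved demand shocks in an unknown way, subject to a regularity condition that holds generically. The estimator reweights individual choices and uses the second consumer to measure the bias that the weights leave. The same estimator is consistent without the regularity condition if market samples grow at any rate, and the shocks need only a finite mean. One consumer is not enough, and the condition cannot be dropped at any bounded sample size. In a one-good design we also find the minimax exponent for the price-side function. It depends on a ratio of elliptic integrals and is the same for every bounded sample size of at least two.
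\end{abstract}

\section{Introduction}

Individual choice data let a researcher compare consumers who face the same prices and the same unobserved demand shocks. \citet{BH24} prove that these comparisons, together with instruments for prices alone, identify demand nonparametrically. Their argument treats the choice probabilities of each market as known. \citet{G26} turns it into an estimator for a logit specification by letting the sample in every market grow. This paper asks how many consumers per market are needed.

We study Grigorian's model, in which consumer $i$ in market $t$ chooses among $J$ goods with probabilities
\[
\sigma\big(g_0(Z_{it},X_t)+a_{0t}\big),\qquad a_{0t}=\psi_0(P_t,X_t)+h_{0t},\qquad \E[h_{0t}\mid W_t,X_t]=0 .
\]
Here $\sigma$ is the multinomial-logit map and $Z_{it}$ are consumer covariates. The market has prices $P_t$, characteristics $X_t$, instruments $W_t$ and demand shocks $h_{0t}$. The functions $g_0$ and $\psi_0$ are unknown. With $T$ markets of sample sizes $n_t$, Theorem 6.7 of \citet{G26} states that a profiled sieve estimator satisfies
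\begin{equation}\label{eq:goal}
\norm{\hat g-g_0}_\infty+\norm{\hat\psi-\psi_0}_\infty=o_p(1).
\end{equation}
It requires $n_{\min}:=\min_{t\le T}n_t\to\infty$ and high-level conditions under which the estimated intercepts converge in all $T$ markets at once.

With bounded samples the obstacle is $\psi_0$. The intercept $a_{0t}$ can be conditioned out of the likelihood, but prices are constant within a market and disappear with it. The instrument moment requires the conditional mean of $a_{0t}$. This is an average of logit fixed effects, and such averages are usually only partially identified in short panels. The model also allows the distribution of $Z_{it}$ to depend on $h_{0t}$, so pooling markets confounds tastes with sorting.

Our estimator replaces each intercept by a noisy statistic whose conditional mean is approximately right. We look for weights under which a certain function of one consumer's choice has mean one in every market. The logit form then delivers the mean of $(1+\sum_jy_je^{a_{0jt}})^{-1}$ for any chosen $y\ge0$, and integration over $y$ delivers the mean of $a_{0t}$. The error made by given weights is unobserved. Its mean square, however, equals the expected product of two consumers' residuals. The weights can therefore be chosen from the data without a model of sorting.

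The main result, Theorem \ref{thm:main}, is that \eqref{eq:goal} holds with $n_t\ge2$ whenever sorting is \emph{regular}, meaning that this mean square can be made arbitrarily small. Regularity holds for generic sorting. It also holds when there is no sorting on the shocks and $g_0(Z_{it},X_t)$ varies over an open set within markets, however small. If $n_{\min}\to\infty$ at any rate, the same estimator is consistent without regularity. It also recovers the distribution of the shocks, which may be unbounded. Theorem \ref{thm:limits} shows that neither the second consumer nor the regularity condition can be dropped. Theorem \ref{thm:rate} gives the minimax exponent for $\psi_0$ with bounded samples in a one-good design.

These results bear on several literatures. First, sampling error in market shares is studied for parametric demand by \citet{BLP04} and \citet{F15}. As in \citet{G26}, the number of sampled consumers diverges. We know of no earlier consistency result for the present model with bounded samples. Our final instrumental-variables step is standard and follows \citet{NP03} and \citet{AC03}.

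Second, the model is a fixed-effects logit with markets as units. Our estimator of $g_0$ is the conditional logit of \citet{A70} and \citet{C80}, applied to pairs. Averages of fixed effects are bounded in short panels by \citet{CFHN13} and \citet{DDL21}. The corrections of \citet{HN04} and \citet{BDPW26} need a growing panel length. The latter builds on functional differencing \citep{B12} and, like our method, uses approximately unbiased statistics in place of estimated effects. The bounds for the logit leave the law of the effect given all covariates unrestricted. We obtain point identification because sampled consumers have covariates that are i.i.d.\ within a market, as \citet{G26} already assumes.

Third, identification from repeated measurements under completeness goes back to \citet{HS08}, who use three measurements. In our argument the choice plays a role similar to the third. \citet{RVS20} estimate finite mixtures from paired observations. The use of analyticity to identify logit mixtures is from \citet{FKRB12}, and genericity of completeness is studied by \citet{A17}. Exponents defined by conformal maps are familiar in analytic continuation; see \citet{T20}.

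Section \ref{sec:mot} motivates the problem and Section \ref{sec:model} states the model. Sections \ref{sec:id}, \ref{sec:est} and \ref{sec:cons} treat identification, estimation and consistency. Section \ref{sec:rate} gives the rate, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\section{Motivation}\label{sec:mot}

A large consumer survey can be thin in each market once markets are defined finely enough for prices to be constant within them. Share matching then breaks down. With two consumers and $J\ge2$, some alternative goes unchosen in every market, so no finite intercept matches the observed shares. Merging markets does not help, because it mixes different prices and shocks.

Many counterfactuals do not need the shock of any particular market. Suppose prices are reset to $\bar p(P_t,X_t,W_t)$, for instance by a tax. Average demand becomes
\begin{equation}\label{eq:cf}
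\E\,\sigma\big(g_0(Z_{it},X_t)+\psi_0(\bar p(P_t,X_t,W_t),X_t)-\psi_0(P_t,X_t)+a_{0t}\big).
\end{equation}
This depends on $g_0$, on $\psi_0$, and on the joint law of the intercept and the observables. We estimate all three.

\section{Model}\label{sec:model}

Let $Q_{jit}$ indicate that consumer $i$ in market $t$ chooses $j\in\{0,\dots,J\}$, where $0$ is the outside good, and let $Q_{it}=(Q_{1it},\dots,Q_{Jit})'$. Put $\sigma_0(u)=(1+\sum_{k=1}^Je^{u_k})^{-1}$ and $\sigma_j(u)=e^{u_j}\sigma_0(u)$, and let $L(u)=e^u/(1+e^u)$. Write
\[
O_t=(P_t,X_t,W_t),\qquad R_t=(W_t,X_t),\qquad \M_t=(O_t,h_{0t}),\qquad a_{0t}=\psi_0(P_t,X_t)+h_{0t}.
\]
The data are $O_t$ and $(Z_{it},Q_{it})_{i\le n_t}$ for $t\le T$. Population market shares are not observed.

\begin{assumption}[Demand and sampling]\label{as:model}
Markets are independent. The $\M_t$ have a common law with $\E\norm{h_{0t}}<\infty$. Given $\M_t$, consumers are i.i.d.\ draws from a conditional law that does not change with $t$ or $T$ and satisfies
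\begin{equation}\label{eq:model}
\E[Q_{it}\mid Z_{it},\M_t]=\sigma\big(g_0(Z_{it},X_t)+a_{0t}\big).
\end{equation}
The sizes $n_t\ge2$ are nonrandom and may depend on $T$.
\end{assumption}

We call the law of $Z_{it}$ given $\M_t$ the \emph{sorting law}. It is unknown. Equation \eqref{eq:model} excludes $W_t$ from individual choice probabilities. This is the usual exclusion restriction, although \citet[Appendix D]{G26} needs it only on average within a market.

\begin{assumption}[Parameter space]\label{as:space}
The supports $\mathcal D_g$ of $(Z_{it},X_t)$ and $\mathcal D_\psi$ of $(P_t,X_t)$ are compact. We have $g_0\in\G$ and $\psi_0\in\Psi$, where $\G$ and $\Psi$ are sup-norm compact sets of continuous $\R^J$-valued functions on these supports. For some $\upsilon>0$, the logarithm of the sup-norm $\epsilon$-covering number of $\G$ is $O(\epsilon^{-\upsilon})$.
\end{assumption}

Closed bounded classes with a common H\"older modulus of any positive order satisfy Assumption \ref{as:space}. When discussing one market we drop $t$, write $a$ for $a_{0t}$, and put $\lambda=(e^{a_1},\dots,e^{a_J})'$. The letters $c$ and $C$ denote positive constants that may change between uses.

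\section{Identification}\label{sec:id}

In this section, identified means determined by the law of $(O,Z_1,Q_1,Z_2,Q_2)$.

\subsection{Within-market Identification of $g_0$}

The first assumption contains the support condition and the normalizations used by \citet{G26}.

\begin{assumption}[Support and normalization]\label{as:norm}
The support of $Z_i$ given $\M$ is almost surely a set $\mathcal Z(X)$ that depends only on $X$. Either every $g\in\G$ satisfies $g(z^0(x),x)=0$ at a known point $z^0(x)\in\mathcal Z(x)$, or every $g\in\G$ satisfies $\E[g(Z_i,X)\mid X]=0$.
\end{assumption}

With $\Delta=g-g_0$, define
\begin{align*}
\ell(g)&=\sum_{j=1}^JQ_{j1}Q_{02}\log\big(1+e^{g_j(Z_2,X)-g_j(Z_1,X)}\big),\\
d(g)^2&=\sum_{j=1}^J\E\big[Q_{j1}Q_{02}\{\Delta_j(Z_1,X)-\Delta_j(Z_2,X)\}^2\big].
\end{align*}

\begin{proposition}[Within-market identification]\label{pr:g}
Under Assumptions \ref{as:model}, \ref{as:space} and \ref{as:norm}, $\E\ell(g)-\E\ell(g_0)\ge c\,d(g)^2$ on $\G$, and $d(g)=0$ only at $g=g_0$.
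\end{proposition}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

\subsection{Price-side Identification of $\psi_0$}

For $y\in[0,\infty)^J$, let
\[
D_i(y,g)=Q_{0i}+\sum_{j=1}^Jy_je^{-g_j(Z_i,X)}Q_{ji}.
\]
Take a bounded measurable weight $\varphi_i=\varphi(Z_i,O)$ and define its \emph{calibration error} $r=1-\E[\varphi_iD_i(y,g_0)\mid\M]$. The logit form gives
\begin{equation}\label{eq:odds}
\E[e^{-g_{0j}(Z_i,X)}Q_{ji}\mid Z_i,\M]=\lambda_j\,\E[Q_{0i}\mid Z_i,\M].
\end{equation}
This and the conditional independence of the two consumers yield
\begin{align}
\E[\varphi_1Q_{01}\mid\M]&=\frac{1-r}{1+y'\lambda},\label{eq:cal}\\
V(y,\varphi):=\E\big[\{1-\varphi_1D_1(y,g_0)\}\{1-\varphi_2D_2(y,g_0)\}\big]&=\E[r^2].\label{eq:V}
\end{align}
Thus $\varphi_1Q_{01}$ estimates $(1+y'\lambda)^{-1}$, and the mean square of its conditional bias is at most the identified number $V(y,\varphi)$. Let $\Gamma(y)=\inf_\varphi V(y,\varphi)$.

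\begin{assumption}[Regular sorting]\label{as:reg}
$\Gamma(y)=0$ for every $y\in[0,\infty)^J$.
\end{assumption}

This is a property of the observed law. To see when it holds, consider sorting on the inclusive value of the market,
\begin{equation}\label{eq:iv}
\Prob(Z_i\in dz\mid\M)\ \propto\ \Big(1+\sum_{j=1}^Je^{g_{0j}(z,X)+a_j}\Big)^{\kappa}\nu(dz\mid O),
\end{equation}
where $\kappa\in\R$ and $\nu$ is any probability kernel. The case $\kappa=0$ allows arbitrary sorting on observables and none on the shocks.

\begin{proposition}[Sufficient conditions]\label{pr:reg}
Let Assumptions \ref{as:model} and \ref{as:space} hold.
\begin{enumerate}
\item Sorting is regular if, for every $\zeta$ with $\E|\zeta(\M)Q_{01}|<\infty$,
\begin{equation}\label{eq:comp}
\E[\zeta(\M)Q_{01}\mid Z_1,O]=0\ \text{a.s.}\quad\Longrightarrow\quad\zeta(\M)=0\ \text{a.s.}
\end{equation}
\item Suppose \eqref{eq:iv} holds with $\kappa\notin\{1,2,\dots\}$, and the support of $g_0(Z_1,X)$ given $O$ almost surely has nonempty interior in $\R^J$. Then \eqref{eq:comp} holds.
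\item Fix $g_0$, the law of $\M$, and an atomless probability measure $\nu$ with $\operatorname{supp}\nu\times\operatorname{supp}X=\mathcal D_g$. Give the conditional $\nu$-densities of $Z_1$ given $\M$ the $L^1(\Prob_\M\otimes\nu)$ metric. The densities that are positive almost everywhere and give regular sorting form a dense $G_\delta$ set.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

The interior condition in (ii) holds if $g_0(\cdot,x)$ is continuously differentiable with rank $J$ at an interior point of the conditional support of $Z_1$. A rank condition of this kind is part of the Berry--Haile framework.

\begin{assumption}[Price instruments]\label{as:iv}
$\E[h_{0t}\mid R_t]=0$, and $\psi_0$ is the only $\psi\in\Psi$ with $\E[(\psi-\psi_0)(P_t,X_t)\mid R_t]=0$.
\end{assumption}

\begin{theorem}[Identification from two consumers]\label{thm:id}
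Under Assumptions \ref{as:model}, \ref{as:space}, \ref{as:norm}, \ref{as:reg} and \ref{as:iv}, the functions $g_0,\psi_0$ and the law $F_0$ of $(Z_1,O,a)$ are identified.
\end{theorem}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

\subsection{Limits to Identification}

\begin{theorem}[Neither requirement can be dropped]\label{thm:limits}
\hfill
\begin{enumerate}
\item There are structures satisfying all assumptions of Theorem \ref{thm:id}, with $Z_1$ independent of $\M$, that have different $\psi_0$ and the same law of $(O,Z_1,Q_1)$.
\item Take a structure without $X$ that satisfies Assumptions \ref{as:model}, \ref{as:space}, \ref{as:norm} and \ref{as:iv}. Let \eqref{eq:iv} hold with $\kappa\in\{1,2,\dots\}$ and $\nu$ free of $O$. Suppose $a$ has a density given $O$ that is uniformly bounded away from zero on a fixed cube, and $\Psi$ contains all small constant shifts of $\psi_0$. For every $n\ge2$, another structure satisfying these four assumptions has a different $\psi_0$ and the same law of $O$ and $n$ consumers.
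\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:limits}.\end{proof}

With one good and two consumers, the failure in (ii) is general. Apart from smoothness and support conditions, completeness \eqref{eq:comp} is necessary for recovering the mean intercept at a given value of $O$.

\begin{proposition}[A converse for one good]\label{pr:conv}
Let $J=1$ and condition throughout on one value of $O$. Let $\lambda$ have Lebesgue density $f$, with $\E|a|<\infty$, and let $Z_1$ have density $p(z\mid\lambda)$ with respect to a probability measure $\nu$. On a compact interval $I\subset(0,\infty)$, let $f$ and $p(z\mid\cdot)$ be Lipschitz and bounded away from zero and infinity, uniformly in $z$. Suppose $\E[\zeta(\lambda)Q_{01}\mid Z_1]=0$ for a nonzero Lipschitz $\zeta:\R\to\R$ that vanishes outside $I$. Then another pair $(\tilde f,\tilde p)$, with the same $g_0$ and the same conditional supports of $Z_1$, gives the same law of two consumers and a different value of $\E[a]$.
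\end{proposition}
\begin{proof}See Appendix \ref{app:limits}.\end{proof}

\section{Estimation}\label{sec:est}

The estimator follows the identification argument. It estimates $g_0$ from pairs, calibrates the weights, and then applies instruments to the resulting intercept statistics. Let $T\ge3$, and choose all minimizers measurably.

\subsection{Micro Block}

Let $\G_T\subseteq\G$ and $\Psi_T\subseteq\Psi$ be compact sieves. We require that the sup-norm distance from $g_0$ to $\G_T$ be $O(T^{-c})$ for some $c>0$, and that the distance from $\psi_0$ to $\Psi_T$ tend to zero. The choice $\G_T=\G$, $\Psi_T=\Psi$ is always allowed. Let $\hat g$ minimize $T^{-1}\sum_t\ell_t(g)$ over $\G_T$.

\subsection{Calibrating the Composite Market Intercept}

Let $\varphi^1,\varphi^2,\dots$ enumerate the finite rational combinations of indicators of rational boxes in $(z,o)$. The dictionary $\Phi_T$ contains two kinds of weights for consumers $i=1,2$:
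\begin{align}
\varphi_{it}&=\varphi^l(Z_{it},O_t), &&l\le T,\quad\norm{\varphi^l}_\infty\le\log T;\label{eq:w1}\\
\varphi_{it}&=1/\max\{1/l,\bar D_t(y,g)\}, &&l=1,\dots,\lfloor\log T\rfloor.\label{eq:w2}
\end{align}
Here $\bar D_t$ is the average of $D_{it}$ over $i\ge3$, set to one if $n_t=2$. The second kind is useful only when market samples are large. For each $y$, set $g=\hat g$ and let $\hat\varphi^{\,y}$ minimize
\[
\frac1T\sum_{t=1}^T\{1-\varphi_{1t}D_{1t}(y,\hat g)\}\{1-\varphi_{2t}D_{2t}(y,\hat g)\}
\]
over $\Phi_T$. Let $\hat\Gamma(y)$ be the positive part of the minimum.

Let $y(j,u)$ have $j$th entry $e^u$ and all other entries zero. We discretize the identity
\[
a_j=\lim_{m\to\infty}\int_{-m}^m\Big\{\frac12-\frac1{1+y(j,u)'\lambda}\Big\}\,du
\]
on the grid $U_m=\{k/m:k\in\mathbb Z,\ |k|\le m^2\}$. Let $\hat m$ minimize
\begin{equation}\label{eq:m}
\frac1m+m\max_{j\le J,\ u\in U_m}\hat\Gamma(y(j,u))^{1/2}
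\end{equation}
over the integers $1\le m\le\lceil\log\log T\rceil$. The calibrated intercept is
\[
\hat A_{jt}=\frac1{\hat m}\sum_{u\in U_{\hat m}}\Big\{\frac12-\hat\varphi_{1t}^{\,y(j,u)}Q_{01t}\Big\}.
\]
It need not be close to $a_{0jt}$ in any market.

\subsection{Price-side Block}

Let $q_1,q_2,\dots$ enumerate the indicators of rational boxes in $(w,x)$. Let $\hat\psi$ minimize over $\Psi_T$
\begin{equation}\label{eq:psi}
\sum_{k\le T}2^{-k}\Big\lVert\frac1T\sum_{t=1}^Tq_k(R_t)\{\hat A_t-\psi(P_t,X_t)\}\Big\rVert^2 .
\end{equation}

\subsection{Demand Shocks}

Fix a countable dense subset of the unit ball of $C_0$, the continuous functions of $(z,o)$ that vanish at infinity. Let $(\chi_k,y^k)$ enumerate all pairs of such a function and a strictly positive rational vector. Among laws of $(z,o,a)$ with $(z,x)\in\mathcal D_g$ and $(p,x)\in\mathcal D_\psi$, let $\hat F$ minimize to within $1/T$
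\begin{equation}\label{eq:F}
\sum_{k\le T}2^{-k}\min\Big\{1,\ \Big|\frac1T\sum_{t=1}^T\chi_k(Z_{2t},O_t)\,\hat\varphi^{\,y^k}_{1t}Q_{01t}-\int\frac{\chi_k}{1+\lambda'y^k}\,dF\Big|\Big\}.
\end{equation}
For markets with large samples, also define
\[
\hat a_{jt}=\log\frac{\sum_ie^{-\hat g_j(Z_{it},X_t)}Q_{jit}}{\sum_iQ_{0it}},\qquad \hat h_t=\hat a_t-\hat\psi(P_t,X_t),
\]
with $\hat a_{jt}=0$ if either sum vanishes.

\section{Consistency}\label{sec:cons}

Throughout this section Assumptions \ref{as:model}, \ref{as:space}, \ref{as:norm} and \ref{as:iv} hold and $T\to\infty$. The first step needs no condition on sorting beyond the common support.

\begin{proposition}[Micro block]\label{pr:ghat}
For some $c>0$, $d(\hat g)=O_p(T^{-c})$. Moreover, $\norm{\hat g-g_0}_\infty=o_p(1)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:cons}.\end{proof}

The weights grow with $T$ and could amplify the error in $\hat g$, for which our assumptions give no sup-norm rate. The proof splits that error within each market into a constant and a remainder. The constant only shifts the intercept and is not amplified. The remainder is amplified, but it is controlled by $d(\hat g)$.

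\begin{proposition}[Calibrated intercepts]\label{pr:A}
If sorting is regular or $n_{\min}\to\infty$, then
\[
\max_{k\le T}\Big\lVert\frac1T\sum_{t=1}^Tq_k(R_t)\hat A_t-\E[q_k(R_t)a_{0t}]\Big\rVert=o_p(1).
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:cons}.\end{proof}

\begin{theorem}[Uniform consistency with two consumers per market]\label{thm:main}
Let Assumptions \ref{as:model}, \ref{as:space}, \ref{as:norm} and \ref{as:iv} hold. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item sorting is regular, and the sample sizes $n_t\ge2$ are arbitrary; or
\item $n_{\min}\to\infty$, at any rate.
\end{enumerate}
Then
\[
\norm{\hat g-g_0}_\infty+\norm{\hat\psi-\psi_0}_\infty=o_p(1),
\]
and $\hat F$ converges weakly to $F_0$ in probability. If in addition $a_{0t}$ is bounded and $\sum_{t\le T}e^{-cn_t}\to0$ for every $c>0$, then
\[
\max_{t\le T}\norm{\hat a_t-a_{0t}}=o_p(1),\qquad\max_{t\le T}\norm{\hat h_t-h_{0t}}=o_p(1).
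\]
\end{theorem}
\begin{proof}See Appendix \ref{app:cons}.\end{proof}

Case (a) removes the requirement that market samples grow. Case (b) covers the regime of \citet{G26} with no relation between $n_{\min}$ and $T$ and no assumed uniform laws. The researcher need not know which case applies. The last display recovers Grigorian's market-by-market conclusion, for example when $n_{\min}/\log T\to\infty$.

In both cases, substituting $(\hat g,\hat\psi,\hat F)$ into \eqref{eq:cf} is consistent for any continuous price rule that stays in $\mathcal D_\psi$, because the integrand is bounded and continuous and its estimate converges uniformly.

\section{Rate of Convergence}\label{sec:rate}

We now measure the cost of bounded samples in a design with one good and no sorting. Write $\K f(w)=\E[f(P)\mid W=w]$, and let $\norm{\cdot}_{C^s}$ be the H\"older norm on $[0,1]$.

\begin{assumption}[One-good design]\label{as:rate}
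$J=1$, there is no $X$, and $2\le n_t\le n$ for a fixed $n$.
\begin{enumerate}
\item $Z_i\in[0,1]$ is independent of $\M$, $g_0(1/2)=0$, and $\norm{g_0}_{C^{s_g}}\le C$. The variables $Z_i$ and $g_0(Z_i)$ have supports $[0,1]$ and $[-\bar g,\bar g]$, with densities between $c$ and $C$ there. The constants admit uniform $Z_i$ with linear $g_0$.
\item $|a|\le\bar a$, $\E[h_0\mid W]=0$, and $\psi_0\in\Psi=\{\psi:\norm{\psi}_{C^s}\le B_\psi\}$, where $s\ge1$ and $\bar a,B_\psi>0$.
\item $(P,W)$ has a fixed law on $[0,1]^2$, and $W$ has a density between $c$ and $C$. For some $\varsigma\ge0$ and all $f$ with $\norm f_{C^s}\le1$,
\[
\norm{\K f}_{C^{s+\varsigma}}\le C,\qquad\norm f_\infty\le C\norm{\K f}_\infty^{s/(s+\varsigma)}.
\]
For each small $b>0$ there is $f_b$ with $\norm{f_b}_{C^s}\le1$ and
\[
\norm{f_b}_\infty\ge cb^s,\qquad\norm{\K f_b}_\infty\le Cb^{s+\varsigma},\qquad\E[\K f_b(W)^2]\le Cb^{2(s+\varsigma)+1}.
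\]
\end{enumerate}
\end{assumption}

Part (iii) says that the instrument operator smooths by $\varsigma$ derivatives.\footnote{It holds with $\varsigma=0$ if $P=W$. It holds with $\varsigma=1$ if $W$ is uniform and $P=W+\xi$ modulo one, where $\xi$ is independent of $W$ with density $2(1-\xi)$ on $[0,1]$. In that case $\K f(w)=2\int_0^1(w-p)f(p)\,dp+2\int_w^1f$, so $f=\int_0^1\K f-(\K f)'/2$ and the stability bound follows by interpolation. For $f_b$ take a bump of width $b$ and height of order $b^s$ that is orthogonal to $1$ and $p$.} Let $\mathcal P$ be the class of structures satisfying Assumptions \ref{as:model} and \ref{as:rate} with given constants. Put $\alpha=\tanh(\bar a/2)$ and $\beta=\tanh(\bar g/2)$, and define
\begin{equation}\label{eq:theta}
\theta=\frac{\int_\alpha^1\{(x^2-\alpha^2)(1-\beta^2x^2)\}^{-1/2}\,dx}{\int_\alpha^{1/\beta}\{(x^2-\alpha^2)(1-\beta^2x^2)\}^{-1/2}\,dx}\in(0,1),\qquad
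\rho=\frac{s\theta}{2(s+\varsigma)+\theta}.
\end{equation}

\begin{theorem}[Minimax exponent]\label{thm:rate}
Let $s_g\ge2(s+\varsigma)/\theta$.
\begin{enumerate}
\item There are a constant $C$ and an estimator $\tilde\psi$ that uses two consumers per market such that
\[
\sup_{\mathcal P}\Prob\big(\norm{\tilde\psi-\psi_0}_\infty>T^{-\rho}(\log T)^C\big)\to0 .
\]
The estimator uses the constants of the class, but not $g_0$ or the laws of $Z_i$ and $(P,W)$.
\item For every $\epsilon>0$ and every estimator $\tilde\psi$ based on all the data,
\[
\liminf_{T\to\infty}\ \sup_{\mathcal P}\Prob\big(\norm{\tilde\psi-\psi_0}_\infty>T^{-\rho-\epsilon}\big)\ge\frac12 .
\]
This holds even if $g_0$ and those laws are known.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:rate}.\end{proof}

Setting $\theta=1$ in $\rho$ gives $s/\{2(s+\varsigma)+1\}$, the exponent for nonparametric IV with an observed outcome \citep{CC18}. Bounded samples therefore lower the exponent but leave a polynomial rate. Raising $n$ from two to any other fixed number does not change the exponent, whereas wider heterogeneity does. The substitution $x\mapsto1/x$ shows that $\theta=1/2$ when $\bar g=\bar a$, and $\theta\to1$ as $\bar g\to\infty$.

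\section{Conclusion}\label{sec:concl}

Uniform consistency in this demand model does not require any market intercept to be estimated well. Under regular sorting, two consumers per market recover both structural functions and the distribution of the shocks. With one consumer, or with unrestricted sorting and any bounded sample, $\psi_0$ can fail to be identified.

Several questions remain. The minimax exponent is established only for one good without sorting, and for an estimator tuned to that design. The converse in Proposition \ref{pr:conv} is also limited to one good. The estimator of Section \ref{sec:est} was chosen for generality, and we have not studied its finite-sample performance or inference. Finally, the calibration identity relies on the logit link.

\appendix

\section{Identification Proofs}\label{app:id}

\begin{proof}[Proof of Proposition \ref{pr:g}]
Fix $j$. Put $\xi=g_j(Z_1,X)-g_j(Z_2,X)$, and let $\xi_0$ be its value at $g_0$. Let $E_j$ be the event that one of the two consumers chooses $j$ and the other chooses $0$. Given $(Z_1,Z_2,\M)$ and $E_j$, the first chooses $j$ with probability $L(\xi_0)$. By exchangeability, the $j$th term of $\E\ell(g)$ is
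\[
\tfrac12\E\big[\one_{E_j}\{L(\xi_0)\log(1+e^{-\xi})+(1-L(\xi_0))\log(1+e^{\xi})\}\big].
\]
The expression in braces has derivative zero at $\xi=\xi_0$. Its second derivative $L'(\xi)$ is bounded away from zero because $\G$ is bounded. This proves the inequality.

Suppose $d(g)=0$. Choice probabilities are positive, so $\Delta(Z_1,X)=\Delta(Z_2,X)$ almost surely. By conditional independence and continuity, $\Delta(\cdot,X)$ is almost surely constant on $\mathcal Z(X)$. Either normalization makes the constant zero. Hence $\Delta(Z_1,X)=0$ almost surely, and $\Delta=0$ on $\mathcal D_g$ by continuity.
\end{proof}

Let $\mathbb S=\{\pi\in[0,1]^J:\sum_j\pi_j\le1\}$ and $\pi_0=1-\sum_j\pi_j$.

\begin{lemma}\label{le:an}
Let $\mu$ be a finite signed measure on $\mathbb S$ and let $\kappa\notin\{1,2,\dots\}$. If $G(w)=\int(\pi_0+w'\pi)^{\kappa-1}d\mu$ vanishes on a nonempty open subset of $(0,\infty)^J$, then $\mu=0$.
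\end{lemma}
\begin{proof}
The number $\pi_0+w'\pi$ lies in the convex hull of $1,w_1,\dots,w_J$. So $G$ is holomorphic where all $w_j$ have positive real part, and it vanishes identically there. Its derivative of multi-order $k$ at $(1,\dots,1)$ is $(\kappa-1)(\kappa-2)\cdots(\kappa-|k|)\int\pi^kd\mu$, and the prefactor is nonzero. Thus all moments of $\mu$ vanish, and polynomials are dense in $C(\mathbb S)$.
\end{proof}

\begin{lemma}\label{le:weak}
Let $F_1,F_2,\dots$ be probability laws of $(z,o,a)$. If $\int\chi_k(1+\lambda'y^k)^{-1}d(F_l-F_0)\to0$ as $l\to\infty$ for every $k$, then $F_l\to F_0$ weakly. In particular, these integrals determine $F_0$.
\end{lemma}
\begin{proof}
Replace $a$ by $\pi=\sigma(a)$, a homeomorphism onto the interior of $\mathbb S$. Let $F^*$ be a vague limit point on the product of the $(z,o)$ space and $\mathbb S$. For strictly positive $y$, the integrand $\chi\pi_0/(\pi_0+y'\pi)$ is continuous on this product and vanishes at infinity. By density it integrates to zero against $F^*-F_0$ for all $\chi\in C_0$ and all such $y$.

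Apply Lemma \ref{le:an} with $\kappa=0$ to the $\pi$-marginal of $\chi\pi_0\,d(F^*-F_0)$. Since $\chi$ is arbitrary, $F^*=F_0$ on $\{\pi_0>0\}$. This set has $F_0$-mass one and $F^*$ has mass at most one, so $F^*=F_0$. Vague convergence to a probability measure is weak convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:reg}]
(i) Fix $y$. By \eqref{eq:cal} and \eqref{eq:V}, $\Gamma(y)$ is the squared $L^2$ distance from $1$ to the linear space of functions $(1+y'\lambda)\E[\varphi_1Q_{01}\mid\M]$. Let $\eta(\M)\in L^2$ be orthogonal to this space, and put $\zeta=(1+y'\lambda)\eta$. Since $(1+y'\lambda)\sigma_0(g_0+a)$ is bounded, $\E|\zeta Q_{01}|<\infty$. Orthogonality gives $\E[\zeta Q_{01}\varphi_1]=0$ for all bounded $\varphi$, so $\zeta=0$ by \eqref{eq:comp}. The space is therefore dense.

(ii) Let $N(o,a)$ be the total mass of the right side of \eqref{eq:iv}, and let $\zeta$ satisfy the premise of \eqref{eq:comp}. Because $g_0$ is bounded and $\E|\zeta Q_{01}|<\infty$, the signed measure
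\[
\mu_o(da)=\zeta(o,a)N(o,a)^{-1}\sigma_0(a)^{1-\kappa}\,\Prob(da\mid O=o)
\]
is finite for almost every $o$. The premise says that $\int\{\sigma_0(a)+w'\sigma(a)\}^{\kappa-1}\mu_o(da)=0$ at $w_j=e^{g_{0j}(z,x)}$, for $\nu(\cdot\mid o)$-almost every $z$. By continuity in $w$ this holds on the support of these points, which contains an open set. Lemma \ref{le:an} gives $\mu_o=0$.

(iii) The conditional densities $p(z\mid\M)$ form a closed subset of $L^1$, hence a complete metric space. For bounded $\varphi$, $V$ is jointly continuous in $(y,p)$. So $\Gamma$ is upper semicontinuous, and
\[
\mathcal O_k=\{p:\Gamma(y)<1/k\text{ for all }y\in[0,k]^J\}
\]
is open by compactness of $[0,k]^J$.

To show that $\mathcal O_k$ is dense, fix $p$ and $\eta>0$. Take finitely many disjoint cubes $C_l\subset\R^J$, of side $\eta$ and center $a^l$, whose union contains $a$ with probability at least $1-\eta$. Take disjoint sets $B_l$ with $\nu(B_l)>0$ and union $B$. Define $\tilde p=\one\{a\in C_l\}$ on $B_l$. Off $B$, let $\tilde p$ be $(1-\nu(B))p$ plus the nonnegative function of $\M$ that restores mass one. Then $\tilde p\to p$ in $L^1$ as $\nu(B)\to0$.

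Put $\omega(z,x,a)=(1+y'\lambda)\sigma_0(g_0(z,x)+a)$, the mean of $D_1(y,g_0)$ given $(Z_1,\M)$. Use the weight $\varphi=\{\nu(B_l)\omega(z,x,a^l)\}^{-1}$ on $B_l$ and zero off $B$. For $a\in C_l$, the ratio $\omega(z,x,a)/\omega(z,x,a^l)$ lies in $[e^{-\eta},e^\eta]$, so $|r|\le e^\eta-1$ under $\tilde p$. Outside the cubes $r=1$. Hence $\Gamma(y)\le(e^\eta-1)^2+\eta$ for every $y$, and $\tilde p\in\mathcal O_k$ for small $\eta$.

The set of $p$ whose zero set has measure less than $1/k$ is also open and dense. Intersect both families over $k$ and apply Baire's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Proposition \ref{pr:g} identifies $g_0$, and hence $V$. For $|\chi|\le1$, conditional independence and \eqref{eq:cal}--\eqref{eq:V} give
\[
\Big|\E[\chi(Z_2,O)\varphi_1Q_{01}]-\int\frac{\chi}{1+y'\lambda}\,dF_0\Big|\le V(y,\varphi)^{1/2}.
\]
Taking weights with $V\to0$ identifies the integral. Lemma \ref{le:weak} then identifies $F_0$, and so $\E[a\mid R]=\E[\psi_0(P,X)\mid R]$. Assumption \ref{as:iv} identifies $\psi_0$.
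\end{proof}

\section{Proofs of the Limits to Identification}\label{app:limits}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
(i) Let $J=1$, with no $X$ and $z^0=0$. Let $P=W$ and $Z_1$ be uniform on $[0,1]$, and let $\xi$ be uniform on $[-1,1]$, with $W,Z_1,\xi$ independent. For $b\in[0,1]$ put $G_b(u)=\E L(u+b\xi)$ and
\[
h^{(b)}=b\xi,\qquad\psi^{(b)}=G_b^{-1}(L(1)),\qquad g^{(b)}(z)=G_b^{-1}(L(1+z))-\psi^{(b)}.
\]
The $g^{(b)}$ are strictly increasing and uniformly Lipschitz. Each structure therefore satisfies the assumptions, with regularity following from Proposition \ref{pr:reg}(ii). In each one, the purchase probability given $(O,Z_1)$ is $L(1+Z_1)$. But $\psi^{(0)}=1$, while strict concavity of $L$ on $[0,\infty)$ gives $\psi^{(b)}>1$ for $b>0$.

(ii) This is a finite-moment argument of the kind used by \citet{CFHN13} and \citet{DDL21}. The normalizing mass in \eqref{eq:iv} is a polynomial $N(\lambda)$ of degree $\kappa$. Given $\M$, the density of $n$ consumers at any sample point is a linear combination of the finitely many functions $\lambda^k/N(\lambda)^n$ with $|k|\le n\kappa$. Their span contains the constants. It does not contain $a_1=\log\lambda_1$ on the cube, because the logarithm is not rational.

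Let $\zeta$ be the residual from projecting $a_1$ on this span in Lebesgue $L^2$ of the cube, extended by zero. It is bounded and nonzero. For small $\epsilon$, adding $\epsilon\zeta$ to the density of $a$ given $O$ gives another density and leaves the observed law unchanged. It shifts $\E[a\mid O]$ by the constant vector $\epsilon\int a\zeta(a)\,da$, whose first entry is $\epsilon\int\zeta^2\ne0$. Shifting $\psi_0$ by this vector restores the instrument moment.

It remains to keep uniqueness in Assumption \ref{as:iv}. Both structures satisfy it when $\Psi$ is taken to consist of $\psi_0$ and its shift. Under the completeness condition of \citet{G26} they satisfy it for any $\Psi$ containing both, since the law of $O$ is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:conv}]
We use the map that diagonalizes a rank-one perturbation of a multiplication operator \citep{F48,LT09}, and verify the needed properties directly. Write $x$ for a value of $\lambda$, and put
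\[
u_z(x)=\frac{\sqrt{f(x)}\,p(z\mid x)}{1+e^{g_0(z)}x},\qquad b=\zeta\sqrt f .
\]
With purchase indicators $q_1,q_2$, the density of two consumers is
\begin{equation}\label{eq:gram}
e^{q_1g_0(z_1)+q_2g_0(z_2)}\int(x^{q_1}u_{z_1})(x^{q_2}u_{z_2})\,dx .
\end{equation}
The hypothesis says that $\int bu_z=0$ for $\nu$-almost every $z$.

For Lipschitz $v:\R\to\R$ vanishing off $I$, let $\mathcal C[v](w)=\int v(t)(t-w)^{-1}dt$. By the Plemelj--Privalov theorem, this extends continuously to the closed upper half-plane. Its boundary value is $\mathcal H[v]+i\pi v$, where $\mathcal H[v]$ is the principal value. It is bounded by a constant times the Lipschitz norm of $v$. For small $\epsilon>0$, the function $E=1+\epsilon\,\mathcal C[b^2]$ is thus uniformly close to one. For $u$ that is Lipschitz on $I$, define
\[
Uu=\frac{(1+\epsilon\mathcal H[b^2])\,u-\epsilon\,b\,\mathcal H[bu]}{|E|}.
\]
Then $Uu=u$ off $I$. Expanding real and imaginary parts gives
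\begin{equation}\label{eq:iso}
(Uu)(U\tilde u)=u\tilde u-\frac\epsilon\pi\im\frac{\mathcal C[bu]\,\mathcal C[b\tilde u]}{E}.
\end{equation}
The last fraction is holomorphic in the upper half-plane and is $O(|w|^{-2})$, so its integral over $\R$ is zero. It is real off $I$. Hence $U$ preserves inner products on $I$. Also $\mathcal H[xbu]=x\mathcal H[bu]+\int bu$, so $U(xu_z)=xUu_z$ for almost every $z$.

Leave $f$ and $p$ unchanged off $I$, and on $I$ set
\[
\tilde f=(U\sqrt f)^2,\qquad\tilde p(z\mid x)=\frac{(1+e^{g_0(z)}x)\,Uu_z(x)}{U\sqrt f(x)} .
\]
For small $\epsilon$, both $U\sqrt f$ and $Uu_z$ are positive on $I$, uniformly in $z$. Preservation of inner products gives $\int\tilde f=1$. Applying $U$ to $\int(1+e^{g_0(z)}x)u_z\,\nu(dz)=\sqrt f$ gives $\int\tilde p\,d\nu=1$. The new pair replaces $u_z$ by $Uu_z$, which leaves \eqref{eq:gram} unchanged.

Finally, let $S=\mathcal C[\zeta f]^2/E$. On the negative axis $S$ is nonnegative. It is not identically zero there, because $\mathcal C[\zeta f]$ is holomorphic off $I$ and has a nonzero jump across $I$. Cauchy's theorem gives $\int_\R\log(x+i0)S(x)\,dx=0$. Taking imaginary parts and using \eqref{eq:iso},
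\[
\int_I(\tilde f-f)\log x\,dx=-\frac\epsilon\pi\int_0^\infty\im S(x)\log x\,dx=\epsilon\int_{-\infty}^0S(x)\,dx>0 .\qedhere
\]
\end{proof}

\section{Proof of the Main Consistency Theorem}\label{app:cons}

Expectations below are computed at fixed $(g,\varphi,y)$ and then evaluated at the estimated values.

\begin{lemma}[Uniform law]\label{le:ulln}
Let $f_t(g,k)$ depend on the data of market $t$, on $g\in\G$, and on an index $k$ with at most $T^C$ values. Suppose $f_t$ is bounded by $(\log T)^C$ and is $(\log T)^C$-Lipschitz in $g$. Then, for some $c>0$,
\[
\sup_{g,k}\Big|\frac1T\sum_t\{f_t(g,k)-\E f_t(g,k)\}\Big|=O_p(T^{-c}).
\]
\end{lemma}
\begin{proof}
Take an $\epsilon$-net of $\G$. Hoeffding's inequality and a union bound show that the supremum is $O_p\big((\log T)^C[\epsilon+\{(\epsilon^{-\upsilon}+\log T)/T\}^{1/2}]\big)$. Set $\epsilon=T^{-1/(\upsilon+2)}$.
\end{proof}

The lemma applies to $\ell_t$, to the products $(1-\varphi_{1t}D_{1t})(1-\varphi_{2t}D_{2t})$, and to $q_k(R_t)(\frac12-\varphi_{1t}Q_{01t})$. It does so jointly over $\varphi\in\Phi_T$, $k\le T$, and all grid values of $y$. Indeed, these satisfy $\norm y\le e\log T$, and the weights \eqref{eq:w2} are $Cl^2\norm y$-Lipschitz in $g$. It also applies to any fixed $y$, and with a bounded function of $(Z_{2t},O_t)$ in place of $q_k$.

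\begin{proof}[Proof of Proposition \ref{pr:ghat}]
Compare $\hat g$ with an element of $\G_T$ nearest to $g_0$. Since $\ell$ is Lipschitz in $g$, Lemma \ref{le:ulln} gives $\E\ell(\hat g)-\E\ell(g_0)=O_p(T^{-c})$. Proposition \ref{pr:g} gives the first claim. The second follows because $d$ is continuous on the compact set $\G$ and vanishes only at $g_0$.
\end{proof}

Let $\F_t$ be generated by $\M_t$ and by consumers $i\ge3$ of market $t$. For $\varphi\in\Phi_T$ put $r_t=1-\E[\varphi_{1t}D_{1t}(y,g)\mid\F_t]$. The first two consumers are i.i.d.\ given $\F_t$, so
\[
V_t(y,\varphi,g):=\E\big[\{1-\varphi_{1t}D_{1t}(y,g)\}\{1-\varphi_{2t}D_{2t}(y,g)\}\big]=\E[r_t^2].
\]

\begin{lemma}[Calibration at an incorrect $g$]\label{le:rob}
For each $g\in\G$ there is a vector $\bar\Delta(\M_t)$ with $\max_j|\bar\Delta_j|\le\norm{g-g_0}_\infty$ such that, for all $y$ and $\varphi\in\Phi_T$,
\[
\E\Big|\E[\varphi_{1t}Q_{01t}\mid\F_t]-\frac1{1+\sum_jy_je^{a_j-\bar\Delta_j}}\Big|\le V_t(y,\varphi,g)^{1/2}+C(\log T)\norm y^{1/2}d(g).
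\]
\end{lemma}
\begin{proof}
Let $s_0=\Prob(Q_{01}=1\mid\M)$. Let $\E_0$ integrate $Z_1$ over its law given $\M$ and $Q_{01}=1$, holding $\F_t$ fixed. Put
\[
\bar\Delta_j=\E_0\Delta_j,\qquad v_j^2=\E_0(\Delta_j-\bar\Delta_j)^2,\qquad k_j=y_je^{a_j-\bar\Delta_j}.
\]
By \eqref{eq:odds},
\[
1-r_t=\Big(1+\sum_jk_j\Big)\E[\varphi_1Q_{01}\mid\F_t]+\sum_jk_js_0\,\E_0\big[\varphi_1(e^{\bar\Delta_j-\Delta_j}-1)\big].
\]
Divide by $1+\sum_jk_j$. Since $k_j/(1+k_j)\le k_j^{1/2}$, $|\varphi_1|\le\log T$ and $\Delta$ is bounded, the absolute difference in the lemma is at most
\[
|r_t|+C(\log T)\sum_j(y_j\lambda_j)^{1/2}s_0v_j .
\]
Using \eqref{eq:odds} again, and boundedness of $g_0$,
\[
\E\big[Q_{j1}Q_{02}\{\Delta_j(Z_1,X)-\Delta_j(Z_2,X)\}^2\mid\M\big]\ge c\lambda_js_0^2v_j^2 .
\]
Hence $\E[\lambda_j^{1/2}s_0v_j]\le Cd(g)$. Also $\E|r_t|\le V_t^{1/2}$.
\end{proof}

\begin{lemma}[The calibration error vanishes]\label{le:gap}
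If sorting is regular or $n_{\min}\to\infty$, then $\hat\Gamma(y)=o_p(1)$ for every fixed $y$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. By Lemma \ref{le:ulln}, it is enough to find a weight in $\Phi_T$ with $\max_tV_t(y,\varphi,\hat g)\le\epsilon+o_p(1)$.

Suppose sorting is regular. The map $\varphi\mapsto V(y,\varphi)$ is continuous in $L^2(Z_1,O)$, where the $\varphi^l$ are dense. So some $\varphi^l$ has $V(y,\varphi^l)<\epsilon$, and it belongs to $\Phi_T$ for large $T$. For this weight $V_t$ does not depend on $t$ or $T$ and is continuous in $g$. Apply Proposition \ref{pr:ghat}.

Suppose $n_{\min}\to\infty$, and use \eqref{eq:w2} with fixed $l$. The mean $\mu_t=\E[D_{1t}(y,g)\mid\M_t]$ lies between $s_0=\Prob(Q_{01t}=1\mid\M_t)>0$ and a constant $C_y$. Since $1/\max\{1/l,\cdot\}$ is $l^2$-Lipschitz,
\[
|r_t|\le\one\{s_0<1/l\}+C_yl^2|\bar D_t-\mu_t| .
\]
Thus $V_t^{1/2}\le\Prob(s_0<1/l)^{1/2}+C_y'l^2(n_{\min}-2)^{-1/2}$, uniformly in $g$. Choose $l$ large, and then let $T\to\infty$.
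\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:A}]
By Lemma \ref{le:gap}, criterion \eqref{eq:m} equals $1/m+o_p(1)$ at each fixed $m$. Its minimum is therefore $o_p(1)$, so
\begin{equation}\label{eq:mhat}
1/\hat m=o_p(1),\qquad\hat m\max_{j,\ u\in U_{\hat m}}\hat\Gamma(y(j,u))^{1/2}=o_p(1).
\end{equation}

For scalar $v$, let $\tau_m(v)=m^{-1}\sum_{u\in U_m}\{L(u+v)-\frac12\}$. Symmetry gives $\tau_m(0)=0$. The derivative $\tau_m'$ is a truncated Riemann sum of the unimodal density $L'$. Hence $0\le\tau_m'\le1+1/(4m)$ and $\tau_m'\to1$ pointwise. It follows that $|\tau_m(v)|\le2|v|$ and $\tau_m(v)\to v$. Since $\E\norm a<\infty$, dominated convergence gives $\eta_m:=\max_j\E|\tau_m(a_j)-a_j|\to0$.

By Lemma \ref{le:ulln}, uniformly over grid values of $y$,
\begin{equation}\label{eq:Vhat}
\frac1T\sum_tV_t(y,\hat\varphi^{\,y},\hat g)\le\hat\Gamma(y)+O_p(T^{-c}).
\end{equation}
The same lemma lets us replace each average of $q_k(R_t)(\frac12-\hat\varphi^{\,y}_{1t}Q_{01t})$ by its expectation, at a uniform cost $O_p(T^{-c})$. As $q_k(R_t)$ is $\F_t$-measurable, Lemma \ref{le:rob} applies to each such expectation. Its target at $y(j,u)$ is $1-L(u+a_j-\bar\Delta_j)$, and $\bar\Delta_j$ does not depend on $u$. Summing over the grid therefore produces $\tau_{\hat m}(a_j-\bar\Delta_j)$. Using $|U_m|/m\le3m$ and Jensen's inequality, we get, for some $c>0$ and uniformly in $k\le T$,
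\begin{align*}
\Big|\frac1T\sum_tq_k(R_t)\hat A_{jt}-\E[q_k(R)a_j]\Big|
&\le3\hat m\Big\{\max_{u\in U_{\hat m}}\hat\Gamma(y(j,u))^{1/2}+O_p(T^{-c})+C(\log T)e^{\hat m/2}d(\hat g)\Big\}\\
&\quad+2\norm{\hat g-g_0}_\infty+\eta_{\hat m}.
\end{align*}
Each term is $o_p(1)$, by \eqref{eq:mhat}, Proposition \ref{pr:ghat} and $e^{\hat m}\le e\log T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{pr:ghat} covers $\hat g$. For each $k$, compactness of $\Psi$ gives a uniform law for $T^{-1}\sum_tq_k(R_t)\psi(P_t,X_t)$. These averages are bounded uniformly in $k$ and $\psi$. With Proposition \ref{pr:A}, criterion \eqref{eq:psi} therefore converges in probability, uniformly on $\Psi$, to
\[
\mathcal Q(\psi)=\sum_{k\ge1}2^{-k}\norm{\E[q_k(R)(\psi_0-\psi)(P,X)]}^2 .
\]
This function is continuous. It vanishes only if $\E[\psi_0-\psi\mid R]=0$, that is, only at $\psi_0$. Comparing $\hat\psi$ with an element of $\Psi_T$ nearest to $\psi_0$ gives $\mathcal Q(\hat\psi)=o_p(1)$. Compactness then gives $\norm{\hat\psi-\psi_0}_\infty=o_p(1)$.

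For fixed $k$, Lemmas \ref{le:ulln}--\ref{le:gap}, Proposition \ref{pr:ghat} and \eqref{eq:Vhat} at $y=y^k$ show that the $k$th sample average in \eqref{eq:F} converges in probability to $\int\chi_k(1+\lambda'y^k)^{-1}dF_0$. So \eqref{eq:F} is $o_p(1)$ at $F_0$, and hence at $\hat F$. Each of these integrals under $\hat F$ thus converges in probability to its value under $F_0$. Every subsequence has a further subsequence along which they all converge almost surely. Lemma \ref{le:weak} gives the claim for $\hat F$.

For the last claim, replacing $\hat g$ by $g_0$ changes $\hat a_{jt}$ by at most $\norm{\hat g-g_0}_\infty$. After division by $n_t$, the two sums in $\hat a_{jt}$ then have conditional means $\lambda_js_0$ and $s_0$. Both are bounded away from zero when $a$ is bounded. By Hoeffding's inequality, the probability that any of these averages misses its mean by more than $\epsilon$ is at most $C\sum_te^{-c\epsilon^2n_t}\to0$. This proves the claim for $\hat a_t$. The claim for $\hat h_t$ follows from consistency of $\hat\psi$.
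\end{proof}

\section{Proof of the Rate Theorem}\label{app:rate}

Write $Q_i$ for the purchase indicator, $\gamma=s+\varsigma$, $x=\tanh(a/2)\in[-\alpha,\alpha]$, and $v_i=\tanh(g_0(Z_i)/2)\in[-\beta,\beta]$. Then
\begin{equation}\label{eq:tanh}
\E[2Q_i-1\mid Z_i,\M]=\frac{x+v_i}{1+xv_i},\qquad
\E\Big[\frac{2Q_i-1-v_i}{1-v_i^2}\ \Big|\ Z_i,\M\Big]=\frac{x}{1+xv_i}.
\end{equation}
These functions of $x$ are holomorphic on $\Omega=\mathbb C\setminus\{x\in\R:|x|\ge1/\beta\}$. The target $a=2\artanh x$ is singular at $\pm1\in\Omega$.

\subsection{An Expansion of the Intercept}

Let $K$ and $K'$ be the complete elliptic integrals for the modulus $\alpha\beta$ and its complement. With the Jacobi function $\operatorname{cd}$ of modulus $\alpha\beta$, put
\[
x(\omega)=\alpha\operatorname{cd}(2K\omega/\pi),\qquad H=\pi K'/(2K).
\]
We use the following classical mapping properties \citep[Chapter VI]{N52}. The function $x(\omega)$ is even and satisfies $x(\omega+\pi)=-x(\omega)$. It maps $[0,\pi]$ onto $[-\alpha,\alpha]$, and it maps the strip $|\im\omega|<H$ holomorphically onto $\Omega$. Two points of the strip have the same image exactly when they agree up to sign and multiples of $2\pi$. Consequently every even $2\pi$-periodic holomorphic function on the strip is a holomorphic function of $x\in\Omega$. Finally, $x(i\tau)$ increases from $\alpha$ to $1/\beta$ as $\tau$ runs over $[0,H]$, with $d\tau/dx$ proportional to the integrand in \eqref{eq:theta}. Hence $x(i\theta H)=1$.

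\begin{lemma}\label{le:four}
For real $\omega$, we have $a(\omega):=2\artanh x(\omega)=\sum_{l\ \mathrm{odd}}c_l\cos l\omega$, where $c_l\sim4l^{-1}e^{-l\theta H}$ along odd $l$.
\end{lemma}
\begin{proof}
The symmetries of $x(\omega)$ leave only odd cosine terms. The derivative $a'=x'/(1+x)+x'/(1-x)$ is meromorphic in the strip. In one period of the upper half-strip its poles are $i\theta H$ and $\pi+i\theta H$, with residues $-1$ and $1$. Shift the contour to $\im\omega=H'\in(\theta H,H)$. For odd $l$ this gives
\[
-il\pi c_l=\int_{-\pi/2}^{3\pi/2}a'(\omega)e^{il\omega}\,d\omega=-4\pi ie^{-l\theta H}+O(e^{-lH'}).\qedhere
\]
\end{proof}

\subsection{Upper Bound}

Set
\[
b=T^{-\theta/(2\gamma+\theta)},\qquad\delta=b^\gamma,\qquad N=\delta^{1-1/\theta}.
\]
Then $b^s=T^{-\rho}$ and $(Tb)^{-1/2}=\delta^{1/\theta}=\delta/N$. Write $A\lesssim B$ if $A\le(\log T)^CB$ with probability tending to one, uniformly over $\mathcal P$. Let $\mathcal W$ be the set of functions on $[-\beta,\beta]$ whose sup norm and Lipschitz constant are at most $N(\log T)^7$.

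\begin{lemma}\label{le:w}
For large $T$ and each structure in $\mathcal P$, some $w\in\mathcal W$ satisfies
\[
\mathcal E(w):=\sup_{|x|\le\alpha}\Big|\E\Big[\frac{w(v_1)\,x}{1+xv_1}\Big]-2\artanh x\Big|\le C\delta .
\]
\end{lemma}
\begin{proof}
Truncate the series of Lemma \ref{le:four} at the smallest $l$ with $e^{-l\theta H}\le\delta$. The result is an odd holomorphic function $S(x)$ on $\Omega$ that is real on $[-\alpha,\alpha]$. It is within $C\delta$ of $2\artanh x$ on that interval, and $|S|\le Ce^{l(1-\theta)H}\le CN$ on $\Omega$. Apply Cauchy's formula to $S(x)/x$, collapse the contour onto the two slits, and substitute $-1/v$ for the variable of integration. This gives
\[
S(x)=\frac1\pi\int_{-\beta}^\beta\im S(-1/v+i0)\,\frac{x}{1+xv}\,dv .
\]
The density of $v_1$ is bounded above and away from zero. So $S(x)=\E[w^\circ(v_1)x/(1+xv_1)]$ for some $w^\circ$ with $|w^\circ|\le CN$.

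Let $w$ be the $L^2(v_1)$ projection of $w^\circ$ on polynomials of degree at most $k=\lceil(\log T)^2\rceil$. Expanding $x/(1+xv)$ in powers of $v$ shows that the expectation changes by at most $CN(\alpha\beta)^k\le\delta$. Polynomials of degree $k$ on $[-\beta,\beta]$ satisfy Nikolskii's inequality $\norm w_\infty\le Ck\norm w_{L^2}$ and Markov's inequality $\norm{w'}_\infty\le Ck^2\norm w_\infty$. Hence $w\in\mathcal W$ for large $T$.
\end{proof}

We also need the standard bound for local least squares \citep[cf.][]{S82}. Consider a number of i.i.d.\ observations of order $T$, with regressor density bounded above and away from zero on $[0,1]^k$. Fit polynomials of fixed degree at least $s_*$ on cells of side comparable to $b_*$, where $Tb_*^k$ grows like a power of $T$. Bernstein's inequality makes all rescaled cell Gram matrices well conditioned with probability tending to one. The fit at a point is then a weighted sum of outcomes from its cell. The weights reproduce polynomials, have absolute sum at most $C$, and have sum of squares at most $C/(Tb_*^k)$. The sup norm of a fit is bounded by a constant times its maximum over $O(b_*^{-k})$ nodes.

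Suppose the outcome is bounded by $N_*$, and its conditional mean is within $\delta_*$ of a function $f$ with $\norm f_{C^{s_*}}\le C$. Taylor's theorem and Hoeffding's inequality at the nodes give
\begin{equation}\label{eq:reg}
\norm{\text{fit}-f}_\infty\lesssim\delta_*+b_*^{s_*}+N_*(Tb_*^k)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}(i)]
Split the markets into two halves.

\emph{Step 1: a pilot for $g_0$.} In the first half, keep the markets with $Q_1+Q_2=1$. This event has probability bounded away from zero. Given it, $(Z_1,Z_2)$ has a density bounded above and away from zero, and the regression of $Q_1$ on $(Z_1,Z_2)$ is $L(g_0(Z_1)-g_0(Z_2))$. Fit this regression with $b_*=T^{-1/(2s_g+2)}$. Evaluate the fit at $Z_2=1/2$, truncate it to $[L(-\bar g),L(\bar g)]$, and apply $L^{-1}$. By \eqref{eq:reg} and $s_g\ge2\gamma/\theta$, the result $\tilde g$ satisfies
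\[
\norm{\tilde g-g_0}_\infty\lesssim T^{-s_g/(2s_g+2)}\le\delta/N .
\]
Put $\tilde v_t=\tanh(\tilde g(Z_{1t})/2)$.

\emph{Step 2: the weight.} Define $\tilde{\mathcal E}$ like $\mathcal E$, with the expectation over $v_1$ replaced by the average over $\tilde v_t$ in all first-half markets. Let $\tilde w$ minimize $\tilde{\mathcal E}$ on $\mathcal W$. The integrands have Lipschitz constants $\lesssim N$ in $v$. The $L^1$ distance between the empirical and true distribution functions of $v_1$ is $\lesssim T^{-1/2}$. Therefore
\[
\sup_{\mathcal W}|\tilde{\mathcal E}-\mathcal E|\lesssim N\big(\norm{\tilde g-g_0}_\infty+T^{-1/2}\big)\lesssim\delta ,
\]
and Lemma \ref{le:w} gives $\mathcal E(\tilde w)\lesssim\delta$. Now condition on the first half. In the second half put
\[
Y_t=\tilde w(\tilde v_t)\,\frac{2Q_{1t}-1-\tilde v_t}{1-\tilde v_t^2}.
\]
Then $|Y_t|\lesssim N$, and replacing $\tilde v_t$ by $v_{1t}$ changes $Y_t$ by $\lesssim\delta$. By \eqref{eq:tanh} and independence of $Z_1$ and $\M$, we have $|\E[Y_t\mid\M_t]-a_{0t}|\lesssim\delta$ uniformly in $\M_t$.

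\emph{Step 3: the price side.} Let $\Pi$ denote the local least-squares fit on $W$ in the second half, with cells of side comparable to $b$. Since $\E[a\mid W]=\K\psi_0(W)$, \eqref{eq:reg} gives $\norm{\Pi Y-\K\psi_0}_\infty\lesssim\delta$. We also claim that
\[
\sup_{\psi\in\Psi}\norm{\Pi\psi(P)-\K\psi}_\infty\lesssim\delta .
\]
The bias is $O(b^\gamma)$ uniformly. For the noise, write $\psi(p)=\psi(0)+\int_0^1\psi'(u)\one\{u<p\}\,du$ with $|\psi'|\le B_\psi$. The noise is then at most
\[
B_\psi\int_0^1\big\lVert\Pi\big[\one\{u<P\}-\Prob(u<P\mid W)\big]\big\rVert_\infty\,du ,
\]
which is free of $\psi$. On the event that the Gram matrices are well conditioned, Hoeffding's inequality at the nodes bounds its mean given the instruments by $C\{\log T/(Tb)\}^{1/2}$. This proves the claim.

Let $\tilde\psi$ minimize $\norm{\Pi\{Y-\psi(P)\}}_\infty$ over $\Psi$. Comparison with $\psi_0$ gives $\norm{\K(\tilde\psi-\psi_0)}_\infty\lesssim\delta$. Assumption \ref{as:rate}(iii) then yields $\norm{\tilde\psi-\psi_0}_\infty\lesssim\delta^{s/\gamma}=T^{-\rho}$.
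\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
Fix $g_0$ and the law of $Z_i$. Redefine
\[
b=T^{-\theta/(2\gamma+\theta)-\epsilon/(2s)},\qquad\delta=b^\gamma,\qquad f=B_\psi f_b .
\]
For small $\eta>0$, let $l$ be the largest odd integer with $e^{l\theta H}\le\delta^{-(1-\eta)}$. Put $\xi(w)=2\K f(w)/c_l$. Lemma \ref{le:four} and Assumption \ref{as:rate}(iii) give $\norm\xi_\infty\to0$ and $\E[\xi(W)^2]\le Cb$.

Let the intercept be $a(\omega)$ for a latent $\omega\in[0,\pi]$. In the first structure, $\omega$ is uniform given $(P,W)$ and $\psi_0=0$. In the second, $\omega$ has conditional density $\{1+\xi(W)\cos l\omega\}/\pi$ and $\psi_0=f$. The conditional mean of the intercept is $0$ in the first and $c_l\xi(W)/2=\K f(W)$ in the second. Both structures therefore belong to $\mathcal P$ for large $T$.

The law of $(P,W,Z_1,\dots,Z_{n_t})$ is the same in both. Given these variables and $\omega$, a vector of choices has probability
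\[
\prod_{i\le n_t}\frac12\Big\{1\pm\frac{x(\omega)+v_i}{1+x(\omega)v_i}\Big\}.
\]
For real $\omega$ this is bounded away from zero. It is periodic and holomorphic in the strip. It is bounded on $|\im\omega|\le(1-\eta)H$ uniformly in the $v_i$, because the image of that set is compact in $\Omega$ and $n_t\le n$. Shifting the contour bounds its $l$th cosine coefficient by $Ce^{-l(1-\eta)H}\le C\delta^{(1-\eta)^2/\theta}$.

The $\chi^2$ divergence between the two observed laws of one market is thus at most $Cb\,\delta^{2(1-\eta)^2/\theta}$. Summed over markets it is at most
\[
CTb^{1+2\gamma(1-\eta)^2/\theta},
\]
which tends to zero when $\eta$ is small enough. So the total variation distance between the laws of the two samples tends to zero. The two price functions are at least $cb^s=cT^{-\rho-\epsilon/2}$ apart, which exceeds $2T^{-\rho-\epsilon}$ for large $T$. Every estimator therefore misses one of them by more than $T^{-\rho-\epsilon}$ with probability at least $1/2-o(1)$.
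\end{proof}

\end{document}
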